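# BAYESIAN AGENTS AND HALF-SPACES: A SHORT PROOF THAT BELIEFS DO NOT AGREE IN FINITE TIME

Claude

*Autonomous unpublished manuscript*

### Abstract

El-Gamal and Sundaram showed that when Bayesian agents draw their priors from a prior on priors with full support, there is no date by which almost all of them are arbitrarily close to a common belief. We derive this theorem from a single observation: a belief that lies in an open half-space today lies in it tomorrow with positive probability. The proof is an application of Fubini's theorem and does not use the continuity of the Bayes map. It gives one radius for all dates, allows the transition density to vanish, and applies to every nondegenerate prior on priors. We also give a short proof of the same authors' full learning result, and show by example that its continuity hypothesis cannot be read as continuity in the belief alone.

*Keywords: Bayesian learning, heterogeneous priors, controlled Markov processes, rational expectations.*

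## 1 Introduction

A familiar defense of rational expectations is that experience wears away differences in priors. El-Gamal and Sundaram [4] examine this defense in a model where each agent controls a Markov process whose law depends on an unknown parameter.<sup>1</sup> An economist who knows the parameter draws the agents' priors from a measure $\mu_0$ and follows the distribution $\mu_t$ of their beliefs. Two questions arise:

i. Does each agent expect to learn the parameter in the limit?

ii. Is there a date at which the economist may treat almost all agents as holding nearly the same belief?

Their Lemma 3.1 answers [i.] affirmatively under an identifiability condition. Their Theorem 4.2 answers [ii.] negatively. The latter carries their criticism of the rational expectations hypothesis, and we take it to be their main theorem.

The proof in [4] follows the mass that $\mu_t$ places in a small ball around a point-mass belief. It must therefore find, for beliefs in that ball, observations that lead back into the ball. For this it appeals to the invariance of point masses under updating, and to a lemma on the continuity of the Bayes map, which rests in turn on a mapping theorem for weak convergence. Even then the induction needs care, since continuity at the center of a ball controls only the beliefs in a smaller ball.

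These steps disappear if the ball is replaced by a half-space. Today's belief is an average of tomorrow's possible beliefs, and an average cannot lie in a half-space unless some of the averaged points do. It then only remains to separate two beliefs by a half-space.

The averaging property is classical, as is its consequence that conditioning cannot be certain to shrink a set of priors.<sup>2</sup> What we add is that it proves the theorem of [4], where the data are generated by the true parameter rather than by the agent's forecast, and where each agent chooses a different experiment.

Section 2 describes the model. Section 3 treats question [i.]. Section 4 contains the proof of the main theorem, and can be read directly after section 2.

---

<sup>1</sup> All numbering and comparisons refer to the working paper [4]. A revised version appeared as [5]; we have not compared our proofs with its text.

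<sup>2</sup> The averaging property is the one-step form of the martingale property of beliefs used by Doob [2] and by Easley and Kiefer [3]. Kamenica and Gentzkow [7] call it Bayes plausibility. The closest statements to our Lemma 4.1 that we know concern sets of probabilities updated on one common experiment: see Caprio and Seidenfeld [1, Lemma 3 and Proposition 4], and the discussion of contraction in Gong and Meng [6].

## 2 The Sequential Framework

### 2.1 Notation and Assumptions

**N 1** The state space $Y$, the action space $X$ and the parameter space $\Theta$ are compact metric spaces with their Borel $\sigma$-algebras, and $\nu$ is a $\sigma$-finite measure on $Y$. The metric on $\Theta$ is $d$, and the true parameter is $\theta^*$. As is implicit in [4], $\Theta$ has at least two points.

**N 2** $C(\Theta)$ is the space of continuous real functions on $\Theta$. $P(\Theta)$ is the space of beliefs, that is, of probability measures on $\Theta$, with the topology of weak convergence ($\Rightarrow$). We write $\lambda(f)=\int f\,d\lambda$, and $\delta_\theta$ for the point mass at $\theta$.

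**N 3** $\rho$ is any metric for this topology, and $N_\epsilon(\lambda)$ is the open $\rho$-ball of radius $\epsilon$ about $\lambda$.

Given the action $x$, the state $y$ and the parameter $\theta$, the next state has a probability density $q(\cdot|x,y,\theta)$ with respect to $\nu$. We retain the labels that the assumptions have in [4].

**A 2** For every $(x,y,\theta)$, the density $q(\cdot|x,y,\theta)$ gives positive probability to every nonempty open subset of $Y$.

**A 3** $q$ is continuous on $Y\times X\times Y\times\Theta$.

A.2 is the full support assumption. The proof in [4] takes it to mean $q>0$, which we shall not need.

### 2.2 Actions and Updating

An agent in state $y_t$ with belief $\lambda_t$ takes the action $x_t=g(y_t,\lambda_t)$, where $g:Y\times P(\Theta)\to X$ is measurable. In [4], $g$ maximizes expected discounted reward. Optimality plays no part below, so we do not need their assumption A.1 on rewards.

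On observing $y_{t+1}$, the agent forms the likelihood $k_t(\theta)=q(y_{t+1}|x_t,y_t,\theta)$ and applies Bayes' rule, which we write without a denominator:

$$\lambda_{t+1}(f)\,\lambda_t(k_t)=\lambda_t(fk_t),\qquad f\in C(\Theta). \tag{2.1}$$

If $\lambda_t(k_t)=0$, both sides vanish, and we set $\lambda_{t+1}=\lambda_t$.

## 3 Beliefs from the Agent's Perspective: Full Learning

Fix a prior $\lambda_0$. Let $P_{\lambda_0}$ be the law of $(\theta^*,y_0,y_1,\dots)$ when $\theta^*$ is drawn from $\lambda_0$ independently of $y_0$. Put $\mathcal F_t=\sigma(y_0,\dots,y_t)$ and $\mathcal F_\infty=\sigma(y_0,y_1,\dots)$. By Bayes' rule, $\lambda_t$ is the conditional law of $\theta^*$ given $\mathcal F_t$. In this section only, we impose two further conditions.

**I 1** If $\operatorname{supp}(\lambda)$ has more than one point, then for some $(y,y')$ the function $\theta\mapsto q(y'|g(y,\lambda),y,\theta)$ is not constant on $\operatorname{supp}(\lambda)$.

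**I 2** $g$ is continuous.

The identifiability condition in [4] asks that this function take different values on two sets of positive $\lambda$-measure. Such sets meet the support, so their condition implies I.1. We return to I.2 in Example 3.2.

The one limit theorem we use is Lévy's [8, Theorem 14.2]: for an integrable random variable $Z$, $E[Z|\mathcal F_t]\to E[Z|\mathcal F_\infty]$ almost surely. The plan of passing to the limit in Bayes' rule comes from [3, 4], and the treatment of the limit as a conditional law comes from Doob [2]. The shortcut is to take the likelihood itself as the function $f$ in (2.1).

**Theorem 3.1** ([4, Lemma 3.1]) *Under A.2, A.3, I.1 and I.2, $\lambda_t\Rightarrow\delta_{\theta^*}$ a.s. $[P_{\lambda_0}]$.* ○

**Proof:** *Beliefs converge.* Let $\lambda_\infty$ be the conditional law of $\theta^*$ given $\mathcal F_\infty$, and let $D$ be a countable dense subset of $C(\Theta)$. Lévy's theorem, applied to $f(\theta^*)$ for each $f\in D$, gives $\lambda_t\Rightarrow\lambda_\infty$ a.s.

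*Every transition recurs.* For a nonempty open $U\subset Y$, the integral $\int_U q(y'|x,y,\theta)\,\nu(dy')$ is positive by A.2, and lower semicontinuous in $(x,y,\theta)$ by Fatou's lemma. It therefore has a minimum $p(U)>0$. Given nonempty open $U,V$ and a date $n$, let $A$ be the event that $(y_s,y_{s+1})\in U\times V$ for some $s\ge n$. For all $t\geq n$,

$$P_{\lambda_0}(A|\mathcal F_t)\ \ge\ P_{\lambda_0}(y_{t+1}\in U,\ y_{t+2}\in V|\mathcal F_t)\ \ge\ p(U)p(V)>0.$$

By Lévy's theorem the left side tends to the indicator of $A$, so $A$ has probability one. Letting $U,V$ range over a countable base and $n$ over all dates, we find that almost surely every point of $Y\times Y$ is a subsequential limit of $(y_t,y_{t+1})$.

*The limit is the truth.* Fix a path with both properties, and any $(y,y')$. Put $k(\theta)=q(y'|g(y,\lambda_\infty),y,\theta)$. Along a subsequence on which $(y_t,y_{t+1})\to(y,y')$, we have $k_t\to k$ uniformly, by I.2 and the uniform continuity of $q$. Taking $f=k$ in (2.1) and passing to the limit gives

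$$\lambda_\infty(k)^2=\lambda_\infty(k^2).$$

The continuous function $k$ thus has variance zero, and is constant on $\operatorname{supp}(\lambda_\infty)$. Since $(y,y')$ was arbitrary, I.1 forces $\lambda_\infty$ to be a point mass. Consequently, for each $f\in D$, the conditional variance of $f(\theta^*)$ given $\mathcal F_\infty$ is zero, so that $f(\theta^*)=\lambda_\infty(f)$ a.s. Hence $\lambda_\infty=\delta_{\theta^*}$ a.s. ■

Condition I.2 is worded in [4] as continuity in $\lambda$. The proof there also passes from $(y,y')$ to a neighborhood of it, which uses continuity in $y$. With continuity in $\lambda$ alone, the statement is false.

**Example 3.2** Let $Y=[0,1]$ with Lebesgue measure, $X=\Theta=\{0,1\}$, and $q(y'|x,y,\theta)=1+x\theta(y'-\tfrac12)$. Let the reward be $-xy$. The policy that chooses $x=1$ exactly when $y=0$ always earns the maximal reward of zero, so it is optimal. It does not depend on $\lambda$, and it satisfies the identifiability condition with $(y,y')=(0,1)$. Yet from any $y_0\ne0$ the agent almost surely plays $x=0$ forever, and $\lambda_t=\lambda_0$ for all $t$. ○

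## 4 Beliefs from the Economist's Perspective: No Agreement in Finite Time

Now fix $\theta^*$, and let $g$ be any measurable policy. Draw $(y_0,\lambda_0)$ from any distribution whose second marginal is $\mu_0$, and draw each $y_{t+1}$ from the true density $q(\cdot|x_t,y_t,\theta^*)$. Let $\mu_t$ be the law of $\lambda_t$. The assumption on $\mu_0$ in [4] gives:

**A 4** Every belief with support $\Theta$ lies in the support of $\mu_0$.

Such beliefs are dense in $P(\Theta)$, since any belief can be mixed with a small multiple of one of them. Under A.4, therefore, $\mu_0$ gives positive mass to every nonempty open set. In particular it is not a point mass, and this is all that the main theorem requires.

**Lemma 4.1** *Assume A.2 and A.3. Let $f\in C(\Theta)$ and $H_f=\{\lambda:\lambda(f)>0\}$. If $\mu_t(H_f)>0$, then $\mu_{t+1}(H_f)>0$.* ○

**Proof:** Condition on any value of $(y_t,\lambda_t)$ with $\lambda_t\in H_f$, and put

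$$\varphi(y')=\int_\Theta f(\theta)\,q(y'|x_t,y_t,\theta)\,\lambda_t(d\theta).$$

This function is continuous by A.3, and $\int\varphi\,d\nu=\lambda_t(f)>0$ by Fubini's theorem. So $\{\varphi>0\}$ is open and nonempty, and by A.2 it contains $y_{t+1}$ with positive probability under $\theta^*$. When it does, the right side of (2.1) is $\varphi(y_{t+1})>0$, whence $\lambda_{t+1}\in H_f$. Integrating this positive conditional probability over the event $\{\lambda_t\in H_f\}$ proves the claim. ■

In words, an agent who regards the bet $f$ as favorable cannot be certain to regard it otherwise a period later. The main theorem follows by choosing a bet on which two beliefs disagree.

**Theorem 4.2** ([4, Theorem 4.2]) *Assume A.2 and A.3, and let $\bar\lambda$ be any belief. Suppose that A.4 holds, or merely that $\mu_0$ is not the point mass at $\bar\lambda$. Then there is an $\epsilon>0$ such that*

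$$\mu_t(N_\epsilon(\bar\lambda))<1\qquad\text{for all } t\geq 0.$$

○

**Proof:** Pick $\lambda\ne\bar\lambda$ in the support of $\mu_0$. Some $f\in C(\Theta)$ has different integrals under these two beliefs. After adding a constant and changing sign if necessary, $\bar\lambda(f)<0<\lambda(f)$. The open set $H_f$ contains $\lambda$, so $\mu_0(H_f)>0$, and Lemma 4.1 gives $\mu_t(H_f)>0$ for all $t$. The open set $H_{-f}$ contains some ball $N_\epsilon(\bar\lambda)$ and is disjoint from $H_f$. ■

The weaker hypothesis on $\mu_0$ is also necessary, as $t=0$ shows. Taking $\bar\lambda=\delta_{\theta^*}$ gives [4, Corollary 4.1], which says that there is no date by which almost all agents are close to the truth.

The argument in [4] aims at a further fact, namely that some mass always remains near each $\delta_\theta$. We did not need it, but it too is a case of Lemma 4.1.

**Corollary 4.3** *Under A.2, A.3 and A.4, $\mu_t(N_\gamma(\delta_\theta))>0$ for all $\theta\in\Theta$, $\gamma>0$ and $t\ge0$. Consequently, Theorem 4.2 holds with every positive $\epsilon<\max_\theta\rho(\bar\lambda,\delta_\theta)$.* ○

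**Proof:** Take $f=a-d(\cdot,\theta)$ with $a>0$. The open set $H_f$ contains $\delta_\theta$, so $\mu_t(H_f)>0$ for all $t$, by A.4 and Lemma 4.1. Any sequence of beliefs under which the mean of $d(\cdot,\theta)$ tends to zero converges weakly to $\delta_\theta$. Hence $H_f\subset N_\gamma(\delta_\theta)$ for small $a$. For the second claim, choose $\theta$ with $\gamma=\rho(\bar\lambda,\delta_\theta)-\epsilon>0$, and note that $N_\gamma(\delta_\theta)$ and $N_\epsilon(\bar\lambda)$ are disjoint. ■

There is no conflict between Theorems 3.1 and 4.2. The mass of agents outside a small ball around the truth may tend to zero, although it is positive at every date.

## References

[1] Caprio, M., and T. Seidenfeld, "Constriction for Sets of Probabilities", arXiv:2301.05655, 2023.

[2] Doob, J., "Application of the Theory of Martingales", in *Le Calcul des Probabilités et ses Applications*, CNRS, Paris, 1949, pp. 23-27.

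[3] Easley, D., and N. Kiefer, "Controlling a Stochastic Process with Unknown Parameters", *Econometrica*, vol. 56, 1988, pp. 1045-1064.

[4] El-Gamal, M., and R. Sundaram, "Bayesian Economists ... Bayesian Agents I: An Alternative Approach to Optimal Learning", Social Science Working Paper 705, California Institute of Technology, 1989.

[5] El-Gamal, M., and R. Sundaram, "Bayesian Economists ... Bayesian Agents: An Alternative Approach to Optimal Learning", *Journal of Economic Dynamics and Control*, vol. 17, 1993.

[6] Gong, R., and X.-L. Meng, "Judicious Judgment Meets Unsettling Updating: Dilation, Sure Loss, and Simpson's Paradox", arXiv:1712.08946, 2017.

[7] Kamenica, E., and M. Gentzkow, "Bayesian Persuasion", *American Economic Review*, vol. 101, 2011, pp. 2590-2615.

[8] Williams, D., *Probability with Martingales*, Cambridge Univ. Press, Cambridge, 1991.
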